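# Computing Approximate Equilibria in Competitive Lattice Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lattice influence maximization (LIM), a firm divides a budget among marketing strategies that activate seed nodes at random. We study the game in which $r$ firms do so in one network and each node adopts the product that reaches it first. A profile of independent mixed strategies is an $\alpha$-equilibrium if every firm obtains at least $\alpha$ times the value of its best response. We assume independent strategy activation and that each firm can afford one seed in expectation. We compute a $(1-1/e-\varepsilon)$-equilibrium in randomized polynomial time, with budgets counted in lattice steps, in two cases. In the first, $r$ and $\varepsilon$ are fixed, the response curves are concave, and the budgets are arbitrary. In the second, $r$ and the monotone response curves are arbitrary, and each budget is $\Omega(\varepsilon^{-2}\log(r/\varepsilon))$ times the amount that saturates a single strategy. Both results apply to the classical seed selection game, where the ratio $1-1/e$ cannot be exceeded unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The main tool is a randomization over virtual strategy nodes that makes the probability of missing any set of nodes log-convex.

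**Keywords:** influence maximization, lattice influence maximization, competitive diffusion, Nash equilibrium

## 1 Introduction

Influence maximization asks for seed nodes that start a large cascade in a social network [16]. In its lattice version, the marketer spends money on strategies such as discounts and events, and the spending determines each node's probability of becoming a seed. Chen, Wu and Yu [8] give scalable $(1-1/e-\varepsilon)$-approximation algorithms for this problem, based on partially covered reverse reachable (RR) sets and on virtual strategy nodes. They name competition as a direction for future work.

Under competition, the best marketing mix depends on what the rivals do. For seed selection, a firm that knows its rivals' choices can approximate its best response within $1-1/e$ [4,7]. When firms move simultaneously, we want strategies that give this guarantee to all of them at once, that is, an approximate Nash equilibrium. This adds a second obstacle to the hardness of optimization: computing an exact equilibrium is PPAD-hard even for two firms that choose one seed each (Section 4).

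We show that, under the conditions in (a) or (b) below, the second obstacle costs nothing in the approximation ratio.

Our starting point is that a firm affects every utility only through its *miss probabilities*, the probabilities that it persuades no node of a given set. Suppose each firm is restricted to a family of mixed strategies whose miss probabilities are log-convex in the parameters. Then each utility is concave in the firm's own parameters and convex in those of its rivals, and the total utility is concave. Gradient dynamics find equilibria of such games. We construct a log-convex family from virtual strategy nodes and show that it contains an approximate copy of every feasible deviation.

The family meets the budget only in expectation. This is easy to repair when each strategy takes a small share of the budget. For general budgets, we use a fixed-point argument to confine the large expenditures to constantly many coordinates, and we replace the remaining non-convex terms by log-convex upper bounds.

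Our results assume independent strategy activation and that each firm can afford one seed in expectation. They are as follows.

- **(a)** For any number $r$ of firms and any monotone curves, a $(1-1/e-\varepsilon)$-equilibrium is computable in polynomial time if each budget is $\Omega(\varepsilon^{-2}\log(r/\varepsilon))$ times the saturation level of a strategy (Theorem 1).
- **(b)** For fixed $r$ and $\varepsilon$ and concave curves, the same holds for all budgets (Theorem 2). This covers the game of [4] with any fixed number of firms.
- **(c)** The ratio is optimal in both cases unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 3).
- **(d)** With continuous spending and Lipschitz curves, pure strategies suffice for any number of firms in two scenarios of [8]. The ratio is $1-\varepsilon$ for repeated events and $1-1/e-\varepsilon$ for concave personalized marketing (Theorem 4).

### 1.1 Related Work

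Kempe et al. [16] introduce general marketing strategies, and Borgs et al. [6] introduce RR sets. Seed selection for one firm now takes nearly linear time for every budget [20,22].

Bharathi et al. [4] and Carnes et al. [7] study best responses in competitive diffusion, and [4] bounds the price of anarchy by 2. Diffusion games need not have pure equilibria [2]. Tsai et al. [21] use double-oracle methods for a zero-sum variant.

Equilibria are better understood in special models. These include linear or quasi-linear influence [5,10], and bipartite budget allocation, which is a potential game [17]. Recent work on block-structured random networks proves that pure equilibria exist in several regimes with concave payoffs [24]. For arbitrary two-player games with nonnegative payoffs, exact best responses give a $1/2$-equilibrium [13]. For diffusion in general networks, we know of no earlier polynomial-time algorithm that reaches $1-1/e-\varepsilon$ for two firms, or a constant ratio for many firms.

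We use several known techniques. Poisson rounding as a source of concavity is due to Dughmi et al. [11]. The three curvature properties above define the socially concave games of Even-Dar et al. [12], and the averaging argument in Lemma 3 is theirs. Section 3.3 uses a version of the Nikaido–Isoda function [18], and it enumerates sparse samples of an unknown equilibrium in the manner of Barman [3].

## 2 Model and Problem Definition

There are $n$ nodes and $r$ firms. We measure spending in lattice steps. Firm $i$ has $d_i$ marketing strategies and an integer budget $k_i$. A mix $\mathbf x\in\mathbb N^{d_i}$ is *feasible* if $|\mathbf x|=\sum_jx_j\le k_i$.

We adopt the *independent strategy activation* model of [8]. Under the mix $\mathbf x$, firm $i$ *persuades* node $v$ with probability
$$h^i_v(\mathbf x)=1-\prod_j\big(1-q^i_{v,j}(x_j)\big).$$
The response curves $q^i_{v,j}:\mathbb N\to[0,1]$ are nondecreasing and vanish at $0$. We take them to be constant beyond $k_i$. Given the mixes, all persuasion events are independent. A node persuaded by one or more firms becomes a seed of one of them, chosen uniformly.

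Products then spread under a common triggering model. Each node independently draws a triggering set of in-neighbors, from a distribution that can be sampled efficiently. A non-seed adopts one round after the earliest adoption in its triggering set, and it copies the product of a uniformly chosen earliest adopter there. Our results also hold when live edges have random continuous delays and each node follows its nearest seed, as in [4].

The utility $u_i$ is the expected number of adopters of product $i$. A *mixed strategy* is a distribution over mixes, and firms randomize independently. Let $\mathit{BR}_i$ be the largest utility that firm $i$ can obtain with a feasible mix against the mixed strategies of the others.

**Definition 1 (Approximate Equilibrium).** A profile of mixed strategies, each supported on feasible mixes, is an *$\alpha$-equilibrium* if $u_i\ge\alpha\,\mathit{BR}_i$ for every firm $i$.

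The *classical game* is the case with one strategy per node, where one step on that strategy persuades the node with certainty.

We assume throughout that every firm has a feasible mix with $\sum_vh^i_v(\mathbf x)\ge1$. A persuaded node joins the firm with probability at least $1/r$, so
$$\mathit{BR}_i\ge 1/r. \tag{1}$$

Polynomial time means polynomial in the size of the network, $r$, and all $d_i$ and $k_i$. Our algorithms output efficient samplers for the mixed strategies. We take $0<\varepsilon\le1/10$ and write
$$\xi=\varepsilon/r,\qquad \Lambda=40\,\varepsilon^{-2}\ln(r/\varepsilon).$$

## 3 Equilibrium Algorithms for Competitive LIM

### 3.1 Ranked Reverse Reachable Sets and Their Properties

**Definition 2 (Ranked RR Set).** Choose a root uniformly, sample the triggering sets, and order each of them uniformly at random. Run breadth-first search backward from the root, scanning each triggering set in its order, and list the nodes as they are discovered. Replace each listed node $v$ by the $r$ *slots* $(v,1),\dots,(v,r)$ in uniformly random order. The resulting sequence $R$ is a *ranked RR set*. In the model with delays, list the nodes by their distance to the root.

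Slot $(v,i)$ is *filled* if firm $i$ persuades $v$. For a node set $B$, the *miss probability* of firm $i$ is
$$P_i(B)=\mathbb E_{\mathbf x}\prod_{v\in B}\big(1-h^i_v(\mathbf x)\big),$$
where $\mathbf x$ follows the firm's mixed strategy. Given $R$, let $P_{i,t}$ be the miss probability of the set of nodes whose slot for firm $i$ lies among the first $t$ slots.

**Lemma 1.** *For every firm $i$ and every set $T$ of firms,*
$$u_i=n\,\mathbb E_R\sum_{t=1}^{|R|}(P_{i,t-1}-P_{i,t})\prod_{l\ne i}P_{l,t}, \tag{2}$$
$$\sum_{i\in T}u_i=n\,\mathbb E_R\sum_{t=0}^{|R|}c_t\Big(1-\prod_{i\in T}P_{i,t}\Big). \tag{3}$$
*Here $(c_t)$ is a probability vector that depends only on $R$ and the strategies of the firms outside $T$.*

*Proof.* Use the random orders in Definition 2 to break the ties in the diffusion. Following the copied products backward from the root then traces the lexicographically first shortest path to a seed. Its endpoint is the first seed discovered by the search. With delays, the nearest seed is also the first one listed. Hence the root adopts the product of the first filled slot, if there is one.

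The $t$-th term of (2) is the probability that slot $t$ belongs to firm $i$ and is the first filled slot. For (3), let $c_t$ be the probability that the longest prefix with no slot filled by a firm outside $T$ has length $t$. The root joins a firm in $T$ exactly when such a firm fills a slot in that prefix. $\square$

Say that one mixed strategy of a firm *$\beta$-dominates* another if their miss probabilities $P'$ and $P$ satisfy $1-P'(B)\ge\beta(1-P(B))$ for all $B$. By (3) with $T=\{i\}$, the first then earns at least $\beta$ times as much as the second against any rivals.

The *sampled game* replaces $\mathbb E_R$ by the average over $\theta$ independent ranked RR sets, where
$$\theta=\Big\lceil n^2\xi^{-2}\Big(\sum_id_i\ln(k_i+1)+\ln(2r)+\ell\ln n\Big)\Big\rceil .$$

**Lemma 2.** *With probability at least $1-n^{-\ell}$, sampled and true utilities differ by at most $\xi$ on all feasible profiles. In that event, a feasible profile with $u_i\ge\alpha\mathit{BR}_i-\xi$ for all $i$ in the sampled game, where $\alpha\in[0,1]$, is an $(\alpha-3\varepsilon)$-equilibrium of the true game.*

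*Proof.* Apply Hoeffding's inequality and a union bound over the firms and the at most $\prod_i(k_i+1)^{d_i}$ pure profiles. Mixed profiles follow by averaging. In the true game we then have $u_i\ge\alpha\mathit{BR}_i-3\xi$, and (1) gives $\xi\le\varepsilon\mathit{BR}_i$. $\square$

For the rest of Section 3, utilities refer to the sampled game and we assume the event of Lemma 2. Equations (2) and (3) remain valid there, including for strategies that exceed the budget.

### 3.2 Algorithm EQ-VSN for Any Number of Firms

**Log-Convex Families.** A *log-convex family* for firm $i$ is a set of mixed strategies, indexed by a compact convex set $K_i$, such that every $P_i(B)$ is a continuous log-convex function of the index $a^i\in K_i$. Log-convex functions are convex, and they are closed under products, nonnegative linear combinations and maxima.

**Lemma 3.** *Suppose every firm uses a log-convex family. Then $u_i$ is concave in $a^i$ and jointly convex in $a^{-i}$, and $\sum_iu_i$ is jointly concave.*

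*Suppose also that each $K_i$ has diameter at most $D$, and that the supergradients of $u_i$ in $a^i$ have norm at most $G$. Let all firms simultaneously run $N$ rounds of projected gradient ascent on their own utilities, with step size $D/(G\sqrt N)$. The average $\bar a$ of the iterates satisfies*
$$u_i(\bar a)\ge\max_{y\in K_i}u_i(y,\bar a^{-i})-rDG/\sqrt N\qquad\text{for all }i.$$

*Proof.* A product of miss probabilities of different firms is jointly log-convex, and hence convex. Convexity in $a^{-i}$ follows from (2), since $P_{i,t-1}\ge P_{i,t}$. The two concavity claims follow from (3) with $T=\{i\}$ and $T=[r]$.

Let $a_1,\dots,a_N$ be the iterates. Convexity and the regret bound for online gradient ascent [23] give, for every $y\in K_i$,
$$u_i(y,\bar a^{-i})\le\frac1N\sum_mu_i(y,a_m^{-i})\le\frac1N\sum_mu_i(a_m)+\frac{DG}{\sqrt N}.$$
Maximize over $y$, sum over $i$, and use the concavity of the total utility. This gives
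$$\sum_i\Big[\max_{y\in K_i}u_i(y,\bar a^{-i})-u_i(\bar a)\Big]\le\frac{rDG}{\sqrt N}.$$
Every term on the left is nonnegative, so each one satisfies the bound. $\square$

**Virtual Strategy Nodes.** Fix a firm and omit its index. For each strategy $j$ and each level $s\in\{1,\dots,b\}$, create a virtual node $(j,s)$ with a rate $a_{j,s}\ge0$. Draw each virtual node independently with probability $1-e^{-a_{j,s}}$. Let $X_j(a)$ be the highest level drawn for strategy $j$, or $0$ if none is drawn. Thus our virtual nodes combine by a maximum, whereas those of [8] combine additively. Define
$$\operatorname{cost}(a)=\sum_{j,s}s\,a_{j,s},\qquad Q_{B,j}(s)=1-\prod_{v\in B}\big(1-q_{v,j}(s)\big).$$

A random mix $X$ with independent coordinates has $P(B)=\prod_j\big(1-\mathbb E\,Q_{B,j}(X_j)\big)$. For $\beta,y_j\in[0,1]$ we also have
$$1-\prod_j(1-\beta y_j)=\sum_j\beta y_j\prod_{j'<j}(1-\beta y_{j'})\ge\beta\Big(1-\prod_j(1-y_j)\Big). \tag{4}$$
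So domination between two such mixes can be checked one coordinate at a time.

The next two lemmas allow a random offset $Z\in\mathbb N^d$ that is independent of the draws and whose law does not depend on $a$. It is needed only in Section 3.3.

**Lemma 4.** *The strategies $Z+X(a)$ have miss probabilities that are log-convex in $a$. For every mix $\mathbf x$ with $|\mathbf x|\le k$ and all $x_j\le b$, there are rates $a$ of cost at most $(1-\varepsilon)k$ such that $X(a)$ $(1-1/e-\varepsilon)$-dominates $\mathbf x$.*

*Proof.* Condition on $Z$ and put $f(s)=Q_{B,j}(Z_j+s)$. Then
$$1-\mathbb Ef(X_j)=1-f(b)+\sum_{s=1}^b\big(f(s)-f(s-1)\big)\exp\Big(-\sum_{s'\ge s}a_{j,s'}\Big).$$
All coefficients are nonnegative, so this function is log-convex. Multiplying over $j$ and averaging over $Z$ proves the first claim.

For the second, set $a_{j,x_j}=1-\varepsilon$ whenever $x_j>0$, and set all other rates to zero. Then $\mathbb E\,Q_{B,j}(X_j)=(1-e^{-(1-\varepsilon)})\,Q_{B,j}(x_j)$, and (4) applies. $\square$

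**Enforcing the Budget.** Let $Y$ be the sum of the levels of all drawn virtual nodes, so that $|X(a)|\le Y$. Suppose $k\ge\Lambda b$ and $\operatorname{cost}(a)\le\kappa\le k$. To *trim* the strategy, redraw the virtual nodes until $Y\le\kappa+\varepsilon k/2$.

**Lemma 5.** *Suppose $u_i\ge\alpha\mathit{BR}_i-\Delta$ with $\alpha,\Delta\ge0$. After any set of firms trim their strategies, $u_i\ge(1-\varepsilon)\alpha\mathit{BR}_i-\Delta$. This remains true if firms also abstain, that is, play $\mathbf 0$, according to independent coins.*

*Proof.* The variable $Y$ is a sum of independent terms in $[0,b]$, with mean at most $\kappa$ and variance at most $bk$. Bernstein's inequality gives
$$\Pr[Y>\kappa+\varepsilon k/4]\le e^{-\varepsilon^2k/(40b)}\le\xi.$$
Let $E$ be the event $Y\le\kappa+\varepsilon k/2$, and let $P'$ be the miss probability conditioned on $E$. We claim that
$$P(B)\le P'(B)\le\frac{P(B)}{1-\xi},\qquad 1-P'(B)\ge(1-\xi)\big(1-P(B)\big). \tag{5}$$
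Both $E$ and the probability of missing $B$ are decreasing in the draws, so the first inequality is Harris's inequality. The second follows from $\Pr[E]\ge1-\xi$.

For the third, take independent uniform variables $\omega_j\in(0,1]$. We may represent hitting $B$ as the event that $\omega_j\le Q_{B,j}(Z_j+X_j)$ for some $j$. Fix $Z$ and $\omega$. Either a hit is certain, or it occurs exactly when a member of some fixed list of virtual nodes is drawn. In the latter case, condition on which member of the list is the first one drawn. This increases $Y$ stochastically by at most $b\le\varepsilon k/4$, so $E$ still has probability at least $1-\xi$. This proves (5), and mixing with abstention preserves it.

By (2) and (5), trimming by the rivals does not decrease $u_i$, and it increases $\mathit{BR}_i$ by a factor of at most $(1-\xi)^{-(r-1)}$. The firm's own trimming retains a $1-\xi$ fraction of $u_i$. Finally, $(1-\xi)^r\ge1-\varepsilon$. $\square$

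We say that firm $i$ *saturates at $b_i$* if all its curves are constant from level $b_i$ onward. In the classical game, $b_i=1$.

> **Algorithm 1: EQ-VSN**
> 1. Sample $\theta$ ranked RR sets.
> 2. Let $K_i$ be the set of rate vectors on levels $1,\dots,b_i$ with cost at most $(1-\varepsilon)k_i$.
> 3. Run the dynamics of Lemma 3 for $N=\lceil(rDG/\xi)^2\rceil$ rounds.
> 4. Give firm $i$ the strategy $X(\bar a^i)$, trimmed with $\kappa=(1-\varepsilon)k_i$.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds in the model of Section 2, for any number of firms and any nondecreasing curves. If each firm $i$ saturates at $b_i$ and $k_i\ge C\varepsilon^{-2}\ln(r/\varepsilon)\,b_i$, then a $(1-1/e-\varepsilon)$-equilibrium can be computed with probability at least $1-n^{-\ell}$. The running time is polynomial, also in $1/\varepsilon$ and $\ell$.*

*Proof.* Suppose $k_i\ge\Lambda b_i$. Each partial derivative of $u_i$ has magnitude at most $n$ and can be computed from (2) and the formula in Lemma 4. We may therefore take $D=2\max_ik_i$ and $G=n\max_i\sqrt{d_ib_i}$, so $N$ is polynomial.

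By saturation, some best response of firm $i$ has all coordinates at most $b_i$. Lemmas 3 and 4 give $u_i\ge(1-1/e-\varepsilon)\mathit{BR}_i-\xi$ before trimming. Trimming makes every strategy feasible, and Lemmas 5 and 2 show that the result is a $(1-1/e-5\varepsilon)$-equilibrium. Run the algorithm with $\varepsilon/5$ in place of $\varepsilon$. $\square$

### 3.3 Algorithm EQ-ENUM for a Fixed Number of Firms

We now remove the condition on the budgets. In this subsection $r$ and $\varepsilon$ are constants, and $O(\cdot)$ hides factors that depend on them.

We assume that the curves are concave, as in [8]. A product of nonnegative, nonincreasing convex sequences is convex, so every $Q_{B,j}$ is concave. We extend it to real arguments by linear interpolation.

**Plans.** Every firm abstains with probability $\varepsilon$ and otherwise follows a *plan*. When we refer to the miss probability or utility of a plan, we include this abstention. Let $b_i=\lfloor k_i/\Lambda\rfloor$. Call firm $i$ *coarse* if $b_i<20/\varepsilon^2$, and *fine* otherwise.

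A coarse firm has a constant budget, and so it has polynomially many feasible mixes. Its plan is any distribution over them. Its miss probabilities are affine in the plan, but need not be log-convex.

For a fine firm, omit the index $i$ and put $\tau=\varepsilon b\ge20/\varepsilon$. A *base* is a vector $z\in\mathbb R_+^d$ with at most $2k/\tau$ nonzero entries such that
$$\kappa(z):=(1-\varepsilon)k-\sum_j(z_j-2)^+\ge0.$$
Note that $2k/\tau\le\min\{4\Lambda/\varepsilon,\ \varepsilon k/10\}$, so a base has constant support.

Obtain $Z$ by rounding each $z_j$ independently to a neighboring integer, preserving its mean. A plan for the base $z$ is a rate vector $y$ on levels $1,\dots,b$ with cost at most $\kappa(z)$, and it plays $Z+X(y)$. For a fixed base, these plans form a log-convex family by Lemma 4. After trimming with $\kappa=\kappa(z)$, the firm spends at most
$$\sum_j(z_j-2)^++\frac{3\varepsilon k}{10}+\kappa(z)+\frac{\varepsilon k}2\le k.$$

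As a benchmark, let $A$ be the set of rate vectors on all levels $1,\dots,k$ with cost at most $(1-\varepsilon)k$. For $a\in A$ define
$$x_j(a)=\sum_ss\,a_{j,s},\qquad z_j(a)=\big(x_j(a)-\tau+2\big)^+.$$
A nonzero entry of $z(a)$ requires $x_j(a)>\tau/2$, and $\kappa(z(a))\ge\sum_j\min\{x_j(a),\tau\}$. Thus $z(a)$ is a base, and it depends continuously on $a$.

**Lemma 6.** *For every $a\in A$, some plan for the base $z(a)$ $(1-\varepsilon)^2$-dominates $X(a)$.*

*Proof.* We modify the rates of each strategy $j$ in two steps, neither of which depends on $B$. Write $x=x_j(a)$, $X=X_j(a)$ and $Q=Q_{B,j}$.

First, let $\beta=1$ if $x\le\tau$ and $\beta=\tau/x$ otherwise. Move the rate of each level $s$ to level $\lfloor\beta s\rfloor$, discarding level $0$. The new rates $a'_s$ cost at most $\min\{x,\tau\}$, and their highest drawn level can be coupled as $X'=\lfloor\beta X\rfloor$.

If $\beta=1$, then $Z_j+X'\ge X$. If $\beta<1$, then $Z_j\ge x-\tau+1$, so $Z_j+X'\ge(1-\beta)x+\beta X$. Since $\mathbb EX\le x$, monotonicity and concavity give in both cases
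$$\mathbb E\,Q(Z_j+X')\ge(1-\beta)Q(x)+\beta\,\mathbb E\,Q(X)\ge\mathbb E\,Q(X).$$

Second, remove the rates above level $b$ and add $\rho=\sum_{s>b}s\,a'_s/b$ to the rate of level $b$. The cost is unchanged, and $\rho\le\tau/b=\varepsilon$.

Condition on $Z_j$ and let $f(s)=Q(Z_j+s)$. This function is nonnegative and concave, so $f(s)\le(s/b)f(b)$ for $s\ge b$. Let $X_0$ be the highest level drawn among $1,\dots,b$ under the rates $a'$, or $0$ if there is none. Before the second step, the expected value of $f$ is at most
$$\mathbb Ef(X_0)+\sum_{s>b}a'_sf(s)\le\mathbb Ef(X_0)+\rho f(b).$$
After the second step, it equals
$$e^{-\rho}\,\mathbb Ef(X_0)+(1-e^{-\rho})f(b)\ge e^{-\rho}\big(\mathbb Ef(X_0)+\rho f(b)\big).$$

The resulting rates cost at most $\kappa(z(a))$ in total. By (4) they lose a factor of at most $1-\varepsilon$, and abstention loses another such factor. $\square$

**The Gap Function.** Fix a set $T$ of firms, and fix the strategies of all firms outside $T$. Given bases $z$ and plans $y$ for $T$, define the following quantities against the strategies that the rivals actually play.

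- For a coarse firm, $V_i$ is the largest utility of a plan.
- For a fine firm, $V_i$ is the larger of two numbers: the largest utility of a plan for its base $z^i$, and $(1-\varepsilon)^2\max_{a\in A_i}u_i(X(a),\cdot)$.

In both cases $V_i\ge u_i$. A coarse firm has $V_i=(1-\varepsilon)\mathit{BR}_i$. For a fine firm we apply Lemma 4 with $b=k$. Hence, for every $i\in T$,
$$V_i\ge\alpha_0\mathit{BR}_i,\qquad\text{where }\alpha_0=(1-\varepsilon)^2(1-1/e-\varepsilon).$$
Define $\Psi(z,y)=\sum_{i\in T}(V_i-u_i)$. Its terms are nonnegative, so
$$u_i\ge\alpha_0\mathit{BR}_i-\Psi(z,y)\qquad\text{for every }i\in T. \tag{6}$$

**Lemma 7.** *There are bases and plans with $\Psi(z,y)=0$.*

*Proof.* Consider an auxiliary game. Each coarse firm in $T$ chooses a plan and receives its utility. Each fine firm in $T$ is represented by two players. The first chooses $a\in A_i$, and the second chooses rates $\bar y$ of cost at most $1$ on levels $1,\dots,b_i$. The firm then plays the plan $\kappa(z(a))\,\bar y$ for the base $z(a)$. The second player receives the firm's utility. The first receives the utility that $X(a)$ would earn against the strategies played by the other firms.

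The action sets are compact and convex. The payoffs are continuous, because the law of the rounded base is continuous in $z$. Each payoff is concave in its player's own action, by (3) and Lemma 4. Every game with these properties has a pure equilibrium [19].

At such an equilibrium, each firm's plan is optimal among the plans available to it. For a fine firm, $a$ also maximizes the benchmark utility, so Lemma 6 gives $u_i\ge(1-\varepsilon)^2\max_{a'\in A_i}u_i(X(a'),\cdot)$. Thus $u_i=V_i$ for all $i\in T$. $\square$

**Minimizing the Gap.** Let $w_i$ be the optimal utility of firm $i$ when it has no rivals. Our standing assumption and Lemma 2 give $w_i\ge1-\xi\ge1/2$.

**Lemma 8.** *For every constant $\zeta>0$, bases and plans with $\Psi(z,y)\le\zeta\max_{i\in T}w_i$ can be found in polynomial time.*

*Proof.* We construct polynomially many convex upper bounds on $\Psi$ and show that one of them has a small minimum.

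*The upper bounds.* Let $J$ be an integer constant, chosen below. A *sketch* for a coarse firm $l\in T$ is a multiset of $J^3$ feasible mixes. Let $\tilde P_{l,t}\in[\varepsilon,1]$ be the miss probabilities of the plan that is uniform on the sketch. For any plan of firm $l$ and each sampled $R$, define
$$P^+_{l,t}=\max_{t'\ge t}\ \tilde P_{l,t'}\exp\Big(\frac{P_{l,t'}}{\tilde P_{l,t'}}-1\Big),\qquad \Delta_l(R)=\max_t|P_{l,t}-\tilde P_{l,t}|.$$
The function $P^+_{l,t}$ is a maximum of exponentials of affine functions of the plan, so it is log-convex. It is nonincreasing in $t$ and at most $e^{1/\varepsilon}$. For $-1\le s\le1/\varepsilon$ we have $0\le e^s-1-s\le e^{1/\varepsilon}s^2$. Since $P_{l,t}$ is nonincreasing in $t$, it follows that
$$P_{l,t}\le P^+_{l,t}\le P_{l,t}+O\big(\Delta_l(R)^2\big).$$

Fix a base for each fine firm in $T$ and a sketch for each coarse firm in $T$. Write each $V_i$ using (2), and replace $P_{l,t}$ by $P^+_{l,t}$ for all coarse $l\in T\setminus\{i\}$. Write $\sum_{i\in T}u_i$ using (3), and make this replacement for all coarse $l\in T$. Call the resulting function $\Psi^+(y)$.

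Every product of miss probabilities in $\Psi^+$ is log-convex and has a nonnegative coefficient. Since maxima preserve convexity, $\Psi^+$ is convex. The coefficients in each of (2) and (3) sum to at most one, so
$$\Psi\le\Psi^+\le\Psi+O\Big(\sum_{l\in T\text{ coarse}}n\,\mathbb E_R\,\Delta_l(R)^2\Big). \tag{7}$$

*Minimizing one bound.* Let $S_t$ be the modified product over the rivals of firm $i$, and put $S_{|R|+1}=0$. Summation by parts gives
$$\sum_t(P_{i,t-1}-P_{i,t})S_t=\sum_t(S_t-S_{t+1})(1-P_{i,t}).$$
As $S_t$ is nonincreasing, the maximizations inside $\Psi^+$ are still concave programs. Their approximate solutions give the value and an approximate subgradient of $\Psi^+$. All domains are products of weighted simplices, and all diameters and Lipschitz constants are polynomial. Projected subgradient methods therefore minimize $\Psi^+$ to any inverse-polynomial additive accuracy in polynomial time.

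*A good sketch exists.* Take $(z^*,y^*)$ from Lemma 7. For each coarse firm $l\in T$, form a sketch from $J^3$ independent draws of its distribution in $y^*$.

Fix $R$. Let $H_t$ be the probability that one drawn mix fills a slot of firm $l$ among the first $t$. Then $H_t\in[0,1]$ is nondecreasing in $t$. Let $\mu_t=\mathbb EH_t$ and $\mu=\mu_{|R|}$, and let $D_t$ be the sample mean of $H_t$ minus $\mu_t$. We have $\mathbb ED_t^2\le\mu/J^3$.

Split the indices into at most $J$ intervals, on each of which $\mu_t$ varies by at most $\mu/J$. By monotonicity, $|D_t|$ exceeds the larger of its values at the two ends of its interval by at most $\mu/J$. Hence
$$\mathbb E\,\Delta_l(R)^2\le\mathbb E\max_tD_t^2\le2\cdot2J\cdot\frac{\mu}{J^3}+\frac{2\mu^2}{J^2}\le\frac{6\mu}{J^2}.$$
Since $n\,\mathbb E_R\,\mu\le w_l$, some sketch has $n\,\mathbb E_R\,\Delta_l(R)^2\le6w_l/J^2$ at $y^*$.

*Enumeration.* Round the entries of $z^*$ down to multiples of $1/(nJ^2)$. The rounded vectors are bases, and the plans $y^*$ remain available for them. Bases have constant support, so each law of $Z$ changes by $O(1/(nJ^2))$ in total variation, and each $\kappa$ grows by $O(1/(nJ^2))$. Utilities lie in $[0,n]$ and are $n$-Lipschitz in the rates in the $\ell_1$ norm. Thus $\Psi$ increases by $O(1/J^2)$.

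There are polynomially many choices of sketches and grid bases. By (7), one of them has $\min\Psi^+=O(\max_{i\in T}w_i/J^2)$. Minimize $\Psi^+$ to accuracy $1/J^2$ for every choice and return the best result. A sufficiently large constant $J$ proves the lemma. $\square$

The error in Lemma 8 is relative to the strongest firm in $T$. To obtain a guarantee for weak firms as well, we process the firms in tiers of comparable strength.

> **Algorithm 2: EQ-ENUM**
> 1. Sample $\theta$ ranked RR sets.
> 2. Compute estimates $\hat w_i\in[w_i/2,w_i]$ with the lattice-greedy algorithm of [8].
> 3. Sort the firms by decreasing $\hat w_i$. Start a new tier whenever an estimate is less than $\gamma=\varepsilon^{r+1}/(2r)$ times the preceding one.
> 4. For each tier $T$ in order, keep the earlier tiers fixed and let the later tiers play $\mathbf 0$. Apply Lemma 8 with $\zeta=\varepsilon^{r+1}\gamma^r/2$, and trim the fine firms of $T$.

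**Theorem 2.** *Fix $r$ and $\varepsilon$. In the model of Section 2 with concave curves and arbitrary budgets, a $(1-1/e-\varepsilon)$-equilibrium can be computed with probability at least $1-n^{-\ell}$. The running time is polynomial, also in $\ell$.*

*Proof.* Let firm $i$ lie in tier $T$. Every $l\in T$ has $w_l\le2\gamma^{-r}w_i$, so Step 4 achieves $\Psi\le\varepsilon^{r+1}w_i$. By (6) and Lemma 5, the trimmed strategies are feasible and satisfy
$$u_i\ge(1-\varepsilon)\alpha_0\mathit{BR}_i-\varepsilon^{r+1}w_i.$$

By (2), the entry of later tiers cannot increase $\mathit{BR}_i$. A later firm $l$ can take a root from firm $i$ only if it fills a slot of that root's RR set. It therefore reduces $u_i$ by at most $w_l\le2\gamma w_i$. The total reduction is at most $\varepsilon^{r+1}w_i$.

In the final profile, all rivals of firm $i$ abstain with probability at least $\varepsilon^r$, so $\mathit{BR}_i\ge\varepsilon^rw_i$. Consequently
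$$u_i\ge\big((1-\varepsilon)\alpha_0-2\varepsilon\big)\mathit{BR}_i\ge(1-1/e-6\varepsilon)\mathit{BR}_i.$$
Apply Lemma 2, and run the algorithm with $\varepsilon/9$ in place of $\varepsilon$. $\square$

## 4 Hardness of Competitive LIM

The hardness of the one-firm problem persists in the presence of rivals.

**Theorem 3.** *Fix $r\ge1$, $k_0\ge1$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm computes a $(1-1/e+\varepsilon)$-equilibrium of the classical game with $r$ firms, even when all budgets are at least $k_0$.*

*Proof.* We use Feige's theorem [14] in the form stated in [15, Section 2]. Given subsets of a universe $U$, each of size $|U|/K$, it is NP-hard to distinguish between two cases:

- some $K$ of the sets partition $U$;
- any $K$ of the sets cover at most $(1-1/e+\varepsilon/4)|U|$ elements.

We may assume $K\ge4rk_0/\varepsilon$, since bounded $K$ can be handled by enumeration.

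Create one node for each set and $W=\lceil4/\varepsilon\rceil$ copies of each element. Join each set to the copies of its elements by edges that are always live. Firm 1 has budget $K$, and every other firm has budget $k_0$.

A rival seed reaches at most $W|U|/K$ copies. In the first case, therefore, $\mathit{BR}_1\ge(1-\varepsilon/4)W|U|$. In the computed equilibrium, the seeds of firm 1 then reach at least $(1-1/e+3\varepsilon/4)W|U|$ nodes in expectation. In the second case, any $K$ seeds reach at most
$$(1-1/e+\varepsilon/4)W|U|+K\le(1-1/e+\varepsilon/2)W|U|$$
nodes. Sampling from the strategy of firm 1 distinguishes the cases. $\square$

Exact equilibria are hard even when best responses are easy. Let $(M,M')$ be a bimatrix game with entries in $\{0,1\}$. Give two firms budget one, and let the first seed row nodes and the second seed column nodes. If $M_{ab}=0$, add a node that $b$ reaches by a direct edge and $a$ reaches by a private path of length two. If $M'_{ab}=0$, add such a node with the roles exchanged. Add private followers until every row and column node reaches the same number $N\ge2$ of nodes.

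The utilities at $(a,b)$ are then $N-1+M_{ab}$ and $N-1+M'_{ab}$, and abstaining is strictly dominated. Computing an exact equilibrium is therefore PPAD-hard [1,9].

## 5 Competitive LIM with Partitioned Budgets or Continuous Mixes

**Partitioned Budgets.** Suppose each firm divides its strategies into at most $\lambda$ categories with separate budgets, as in [8]. Theorem 1 still holds if every category budget of firm $i$ is at least $C\varepsilon^{-2}\ln(r\lambda/\varepsilon)\,b_i$.

To see this, impose the cost constraint in each category, and redraw until all categories meet their trimming conditions. The tail probability in Lemma 5 is now at most $\xi/\lambda$ per category, and a union bound restores (5). The rest of the proof is unchanged.

**Continuous Mixes.** Now let firm $i$ choose any $\mathbf x\in\mathbb R_+^{d_i}$ with $|\mathbf x|\le k_i$. In the next theorem, the functions $\varphi$ in (a) and $q$ in (b) are nondecreasing, concave and $L$-Lipschitz. They vanish at zero, and their values and supergradients are efficiently computable.

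**Theorem 4.** *Consider continuous mixes, any number of firms, and any budgets that satisfy the standing assumption of Section 2. The following can be computed with probability at least $1-n^{-\ell}$, in time that is polynomial also in $L$, $1/\varepsilon$ and $\ell$.*

*(a) A pure $(1-\varepsilon)$-equilibrium, if all curves have the form $q^i_{v,j}=1-\exp(-\varphi^i_{v,j})$. In this case an exact pure equilibrium exists.*

*(b) A pure $(1-1/e-\varepsilon)$-equilibrium, under personalized marketing $h^i_v(\mathbf x)=q^i_v(x_v)$.*

Part (a) includes the repeated-event curves $1-(1-p)^x$ with $p<1$.

*Proof.* True and sampled utilities have polynomial Lipschitz constants. Lemma 2 therefore holds with polynomially many samples, by a union bound over a fine grid of profiles.

In (a), the pure mix $\mathbf x$ has $P(B)=\exp\big(-\sum_{v\in B}\sum_j\varphi_{v,j}(x_j)\big)$. So the feasible mixes themselves form a log-convex family, and Lemma 3 applies. For existence, apply Lemma 3 to the true game, let $N\to\infty$, and take a limit point.

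In (b), index the strategies by feasible vectors $a$. The firm plays a mix $\mathbf x\le a$ with $q_v(x_v)=1-e^{-q_v(a_v)}$. Such a mix exists by continuity, and bisection finds it to any required accuracy. Its miss probability $\exp\big(-\sum_{v\in B}q_v(a_v)\big)$ is log-convex in $a$. Moreover,
$$1-e^{-\sum_{v\in B}q_v(a_v)}\ge(1-1/e)\min\Big\{1,\sum_{v\in B}q_v(a_v)\Big\}\ge(1-1/e)\Big(1-\prod_{v\in B}\big(1-q_v(a_v)\big)\Big).$$
Thus every feasible mix $a$ is $(1-1/e)$-dominated by the member of the family with index $a$. Apply Lemmas 3 and 2, and rescale $\varepsilon$. $\square$

## 6 Conclusion and Future Work

Under independent strategy activation, the optimal ratio $1-1/e$ for one firm can be approached for all competing firms simultaneously. We have shown this for a fixed number of firms with concave curves, and for any number of firms whose budgets are large relative to a single strategy. Both results rest on the log-convexity of miss probabilities.

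Three questions remain open. The first is the best ratio when the number of firms is unbounded and the budgets are small. The second is whether the results extend to general DR-submodular activation functions, for which we have no log-convex family. The third is scalability: the exponent in the running time of EQ-ENUM grows very quickly with $r$ and $1/\varepsilon$, and we have not optimized or tested EQ-VSN.
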